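# A Short Proof of the Exact Makespan of Physical Sorting on Two Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Red and blue agents start on the bottom row of a two-row grid and move simultaneously, each only into a cell that is currently empty. The blue agents must gather at the left end and the red agents at the right end. Rabinovich, Amir and Bruckstein determined the least number of steps this takes from every such configuration, and gave an algorithm that attains it. We give a short, self-contained proof of their full theorem. The lower bound rests on one fact: as blue agents meet a fixed red agent, the sum of the column and the time of the meeting grows by at least 2 from each agent to the next.

*Keywords:* physical sorting, multi-agent systems, makespan, exclusion process

## 1. Introduction

Picture two groups of vehicles interleaved in one lane, bound for opposite ends of a road, with one free lane beside them. A group that is alone can spread over both lanes. An oncoming vehicle, wherever it goes, takes one of those lanes away. How much time does this cost?

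Rabinovich, Amir and Bruckstein [1] answered the question exactly in a grid model. They assign to each agent a number $f$, read off the initial configuration, and show that the optimal sorting time is $f_{\max}+\mathcal V$ for an explicit $\mathcal V\in\{0,1\}$. They prove this first for *normal* configurations, where the leftmost agent is red and the rightmost is blue, and then for all configurations that start on the bottom row.

The hard part is the lower bound, because agents may wait, reverse, change rows and overtake one another. The proof in [1] tracks labels that agents exchange when they overtake, and gives each label a delay variable that depends on the execution. An induction over the labels then branches at every stage, according to whether a label reaches its target column before meeting a certain red label. A further analysis of label exchanges produces $\mathcal V$.

We replace all of this by the quantity

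$$\text{column}+\text{time},$$

which no move can decrease. Record its value for each blue agent at the moment that agent meets a fixed red agent. Successive records increase by at least 2, whatever the order in which the agents arrive. Summing these increases gives the bound $f_{\max}$, and the equality case gives $\mathcal V$.

The argument does not need normality. Neither does our analysis of the algorithm, so the reduction from general to normal configurations also disappears. No result of [1] or of any other paper is assumed.

## 2. Related Work

The model, the theorem and the algorithm are those of [1], which contains the only earlier proof we know. Several ingredients of our proof also come from there. Following one red agent through its meetings, and the two-step obstruction that a meeting causes, appear for labels in [1, Lemma 4.11]. Our Lemma 4.6 combines an observation from [1, Section 6] with [1, Lemma 4.13], whose computation we shorten. Our Lemma 5.1 extends the potential argument of [1, Lemma 5.1] to non-normal configurations. The main new step is the proof of Lemma 4.5, together with the use of its equality case.

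On a single row, greedy motion is a deterministic exclusion process. Funk, Nica and Noyes [2, Propositions 2.6 and 2.7] had earlier computed its stabilization time with essentially the same potential, expressed as the depth of a Young diagram.

In traffic theory, a slow vehicle that takes away one lane is called a *moving bottleneck* [3], and our red agent plays a similar role. A different two-lane problem, in which cars are sorted into lanes, is studied in [4].

## 3. Model

The grid has two rows and columns $1,\dots,m$. One or more agents, each red or blue, start on distinct cells of the bottom row. In the step from time $t$ to time $t+1$, each agent stays put or moves to a horizontally or vertically adjacent cell. That cell must be empty at time $t$, and no two agents may choose the same cell. Equivalently:

> **(E)** No cell is held by two different agents at the same time or at consecutive times.

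A configuration is *sorted* if no column contains both colors, the columns containing blue agents form an initial interval of $1,\dots,m$, and those containing red agents form a final interval. The *makespan* of an execution is the first time at which the configuration is sorted.

Write $x_A(t)$ for the column of agent $A$ at time $t$. The blue agents are $B_1,\dots,B_k$, with starting columns $b_1<\dots<b_k$. These names never change. In a sorted configuration, all blue agents lie in columns $1,\dots,k$ and to the left of all red agents.

Reflecting the grid and exchanging the colors preserves the problem. We therefore state most definitions and arguments for blue agents, and obtain the red versions by this symmetry.

A blue agent *advances* when it moves left, and *behind* it means to its right. An agent is *blocked* if the cell it would advance into is occupied.

**Definition 3.1.** A red agent $R$ and a blue agent $B$ **oppose** each other if $x_R(0)<x_B(0)$. An agent is **inner** if it opposes some agent, and **outer** otherwise.

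The inner blue agents form a final segment of the list $B_1,\dots,B_k$. In the terms of [1], the inner agents are those of the maximal normal sub-configuration, and a configuration is normal exactly when all its agents are inner.

## 4. The lower bound on makespan

**Definition 4.1.** Let $d(B_i)=b_i-i$. This counts the columns left of $B_i$ that initially contain no blue agent, so it is nondecreasing in $i$, and positive if $B_i$ is inner. Put

$$
f(B_i)=\begin{cases} d(B_i)+(k-i)=b_i+k-2i & \text{if } B_i \text{ is inner},\\ d(B_i) & \text{if } B_i \text{ is outer}.\end{cases}
$$

Let $f_{\max}$ be the maximum of $f$ over the agents of both colors. An agent attaining it is **critical**.

**Definition 4.2.** Put $\mathcal V=1$ if at least one of the following holds, and $\mathcal V=0$ otherwise:

1. inner agents exist, and there are critical agents of both colors;
2. $f_{\max}>0$, and some critical agent is blocked at time $0$.

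These are the quantities called $f^*$ and $\mathcal V^*$ in [1]. On normal configurations they coincide with the $f$ and $\mathcal V$ of that paper. The following statement is thus the final theorem of [1, Section 6], and it contains [1, Theorem 4.5].

**Theorem 4.3** (Rabinovich, Amir and Bruckstein). *For every initial configuration on the bottom row, normal or not, every sorting algorithm has makespan at least $f_{\max}+\mathcal V$. Algorithm 1 of Section 5 has makespan exactly $f_{\max}+\mathcal V$.*

This section and the next prove the theorem when inner agents exist. Section 6 treats the easy remaining case. For the rest of this section, fix any execution that sorts the agents, and let $T$ be its makespan.

**Definition 4.4.** Opposing agents $R$ and $B$ **meet** at the first time $t$ with $x_B(t)\le x_R(t)$.

This time exists and satisfies $1\le t\le T$. The difference $x_B-x_R$ is at least 1 at time $t-1$ and changes by at most 2 in a step. Hence a meeting is of one of two kinds:

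- a *stack*: the two agents share a column at time $t$;
- a *swap*: they were in adjacent columns at time $t-1$ and have exchanged columns by horizontal moves.

```
   stack                     swap
   time t          time t-1        time t
   | R |           | R | . |      | . | R |
   | B |           | . | B |      | B | . |
```

*Figure 1. The two kinds of meeting, up to exchanging the rows.*

In both cases, (E) implies that **the two agents are in different rows when they meet**.

**Lemma 4.5.** *Let a blue agent $B$ oppose a red agent $R$. Then $T\ge f(B)$. If $T=f(B)$, then $B$ advances in every step from time $0$ to the time it meets $R$. The same holds with $B$ and $R$ interchanged.*

*Proof.* For an agent $A$, put

$$u_A(t)=x_A(t)+t.$$

This is nondecreasing in $t$, and it is unchanged in a step exactly when $A$ moves left.

Let $B=B_i$. Each agent $A\in\{B_i,\dots,B_k\}$ opposes $R$, and so meets it at some time $t_A$. Put $s(A)=u_A(t_A)$. List these agents as $A_0,\dots,A_{k-i}$ in order of meeting time, breaking any ties from left to right by their columns at that time. We claim that if $A'$ follows $A$ in the list, then

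$$s(A')\ge s(A)+2. \tag{4.1}$$

Write $t=t_A$ and $z=x_A(t)$, so that $s(A)=z+t$. Note that $x_{A'}(t)\ge z$. If $t_{A'}=t$ this is the tie-breaking rule, and otherwise $x_{A'}(t)>x_R(t)\ge z$.

*Suppose $A$ and $R$ meet in a swap.* Each of the four cells in columns $z$ and $z+1$ is held by $A$ or $R$ at time $t-1$ or $t$. By (E), $x_{A'}(t)\ge z+2$. Hence $s(A')\ge u_{A'}(t)\ge z+t+2$.

*Suppose they meet in a stack.* They fill column $z$ at time $t$. So $x_{A'}(t)>z=x_R(t)$, which gives $t_{A'}\ge t+1$. By (E), $A'$ cannot enter column $z$ in the next step. Hence $s(A')\ge u_{A'}(t+1)\ge (z+1)+(t+1)$.

This proves (4.1). The agent $A_{k-i}$ ends in a column at most $k$, and $A_0$ starts in a column at least $b_i$. Therefore

$$
\begin{aligned}
k+T\ \ge\ u_{A_{k-i}}(T)\ \ge\ s(A_{k-i})\ &\ge\ s(A_0)+2(k-i)\\
&\ge\ u_{A_0}(0)+2(k-i)\ \ge\ b_i+2(k-i)\ =\ k+f(B).
\end{aligned}
$$

If $T=f(B)$, equality holds throughout, so $s(A_0)=u_{A_0}(0)=b_i$. Then $A_0=B$, and $u_B$ is constant on $[0,t_B]$. That is, $B$ advances in each of these steps. The statement for $R$ follows by symmetry. ∎

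To apply the lemma, we locate the critical agents.

**Lemma 4.6.** *Suppose inner agents exist.*

*(a) Every critical agent is inner.*

*(b) If there are critical agents of both colors, then some two critical agents oppose each other.*

*Proof.* (a) The agent $B_k$ is inner. If $B_i$ is outer, a red agent starts between $B_i$ and $B_k$, so $f(B_i)=d(B_i)<d(B_k)=f(B_k)$.

(b) Let $B_i$ and a red agent $R$ be critical. If they oppose each other we are done, so let $B_i$ start to the left of $R$. Say $\beta$ blue and $\rho$ red agents start strictly between them. By symmetry, assume $\rho\ge\beta$.

Since $R$ is inner, some blue agent starts to its right. The first one is $B_j$ with $j=i+\beta+1$. At least $\beta+\rho+1$ agents start strictly between $B_i$ and $B_j$, so

$$f(B_j)-f(B_i)=(b_j-b_i)-2(j-i)\ \ge\ (\beta+\rho+2)-2(\beta+1)\ \ge\ 0.$$

Thus $B_j$ is critical, and it opposes $R$. ∎

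**Proposition 4.7.** *If inner agents exist, then $T\ge f_{\max}+\mathcal V$.*

*Proof.* Critical agents are inner, so Lemma 4.5 gives $T\ge f_{\max}$. Suppose $T=f_{\max}$. We show that $\mathcal V=0$.

By Lemma 4.5, every critical agent advances in the first step, so none is blocked at time $0$. If there were critical agents of both colors, two of them would oppose each other by Lemma 4.6(b). By Lemma 4.5, both would move only horizontally until they met. They would then meet with both in the bottom row, which is impossible. ∎

## 5. The optimal algorithm

The *home* of $B_i$ is column $i$, and red homes are defined symmetrically. If every agent is at home, the configuration is sorted.

> **Algorithm 1** (from [1]). Let $c$ be the color of the critical agents, or red if both colors occur among them. Call an agent *lifted* if
>
> - it is inner and its color is not $c$, or
> - it is outer and an odd number of outer agents of its color start behind it.
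>
> Lifted agents spend the first step moving to the top row. Apart from this, in every step, every agent that is neither at home nor blocked advances.

The rule for stopping at home is worded differently in [1]. Appendix A checks that the moves are the same.

Of two opposing agents, exactly one is lifted. A red and a blue agent that do not oppose each other never get closer. Hence no two agents ever head for the same cell, and from time 1 on no agent is blocked by one of the other color. Moreover, two agents that share a row at time 1 share a row at all times, so they keep their order. Thus, at any time $t\ge1$, *$B_i$ can be blocked only by some $B_j$ with $j<i$*.

Let $d(A,t)$ be the distance of $A$ from its home column at time $t$, so that $d(B_i,t)=x_{B_i}(t)-i\ge0$. Let $h(A)$ be the number of inner agents of $A$'s color that start behind $A$. Put

$$g(A,t)=d(A,t)+h(A).$$

This never increases with $t$. Also, $g(A,0)=f(A)$ if $A$ is inner or if there are no inner agents.

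**Lemma 5.1.** *Let $\tau\ge 1$ be an integer such that $g(A,1)\le\tau-1$ for every agent $A$. Then the makespan of Algorithm 1 is at most $\tau$.*

*Proof.* We show by induction on $t\ge1$ that every agent $A$ away from home at time $t$ satisfies $g(A,t)\le\tau-t$. Such an agent has $g(A,t)\geq 1$, so at time $\tau$ there will be none.

The case $t=1$ is the hypothesis. Let $B_i$ be away from home at time $t+1$, and hence at time $t$. If it advances in this step, its value of $g$ drops by 1, as required. Otherwise it is blocked at time $t$ by some $B_j$ with $j<i$, and

$$d(B_j,t)=d(B_i,t)+(i-j-1)\ge d(B_i,t),\qquad h(B_j)\ge h(B_i).$$

In particular, $B_j$ is away from home. If $B_i$ is inner, the second inequality is strict. If $B_i$ is outer, then $B_{i-1}$ is in the other row, so $j\le i-2$ and the first inequality is strict. Either way,

$$g(B_i,t+1)=g(B_i,t)\le g(B_j,t)-1\le\tau-t-1. \qquad ∎$$

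**Proposition 5.2.** *If inner agents exist, the makespan of Algorithm 1 is at most $\tau=f_{\max}+\mathcal V$.*

*Proof.* We check the hypothesis of Lemma 5.1.

Let $A$ be inner, so that $1\le g(A,0)=f(A)\le\tau$. If $f(A)=\tau$, then $A$ is critical and $\mathcal V=0$. In that case $A$ has color $c$ and is neither blocked nor at home at time $0$, so it advances in the first step. In all cases $g(A,1)\le\tau-1$.

Now let $B_i$ be outer, and let $B_p$ be the first inner blue agent. A red agent starts between $B_{p-1}$ and $B_p$, and $B_p$ cannot enter that agent's cell in the first step. Hence $x_{B_p}(1)\ge b_{p-1}+2$, and

$$d(B_p,1)\ge d(B_{p-1})+1\ge d(B_i,1)+1.$$

Since $h(B_i)=h(B_p)+1$, we get $g(B_i,1)\le g(B_p,1)\le\tau-1$. ∎

## 6. Initial configurations without inner agents

Suppose all agents are outer, so that $f=d$ and $h=0$. If $f_{\max}=0$, every agent starts at home, and both the makespan and $\mathcal V$ are $0$. So assume $f_{\max}\ge1$.

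The sequence $d(B_i)$ is nondecreasing, and $d(B_{k-1})=d(B_k)$ means $b_k=b_{k-1}+1$. This gives:

**Observation 6.1.** *Suppose there are no inner agents and $B_i$ is critical. Then $B_k$ is critical. If $i<k$, then $B_k$ is also blocked at time $0$.*

*Lower bound.* Choose a critical agent, and if $\mathcal V=1$ choose one that is blocked at time $0$. By symmetry, assume it is blue. By Observation 6.1, we may take it to be $B_k$. To end in a column at most $k$, it must advance at least $b_k-k=f_{\max}\geq 1$ times. If $\mathcal V=1$, it cannot advance in the first step. So every makespan is at least $f_{\max}+\mathcal V$.

*Upper bound.* Let $\tau=f_{\max}+\mathcal V$, so that $g(B_i,0)=f(B_i)\le\tau$. If equality holds, then $B_i$ is critical and $\mathcal V=0$, and Observation 6.1 forces $i=k$. This agent is not lifted, and it is neither blocked nor at home at time $0$, so it advances in the first step. Hence $g(B_i,1)\le\tau-1$ for all $i$. The same holds for red agents, and Lemma 5.1 applies.

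Together with Propositions 4.7 and 5.2, this proves Theorem 4.3. ∎

## 7. Discussion

The proof explains the formula for an inner agent. The $k-i+1$ blue agents that start in columns $b_i$ and beyond must file past one red agent, which spreads their values of $x+t$ over a range of at least $2(k-i)$. All these values lie between $b_i$ and $k+T$. Both the number of rows and the ban on entering a cell just vacated enter through (4.1), so that is the inequality to revisit in variants of the model.

The lower bound uses only that the $k$ blue agents end in the first $k$ columns and the $r$ red agents in the last $r$ columns. Theorem 4.3 therefore also holds for this weaker goal, which allows gaps within each group.

We also recover the near-optimality of the decentralized algorithm of [1] on normal configurations. That algorithm is Algorithm 1 with $c$ always taken to be red. Lemma 5.1 does not depend on how $c$ is chosen, and in a normal configuration $g(A,1)\le f(A)\le f_{\max}$ for all $A$. So its makespan is at most $f_{\max}+1$.

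## Appendix A. The stopping rule

We check that Algorithm 1 makes the same moves as [1, Algorithm 6.1]. Their first steps agree, since an agent that starts at home faces a wall or another agent. In later steps, the rule in [1] moves a blue agent left, when the model permits it, if some column to its left is empty or contains a red agent.

First, Algorithm 1 maintains $x_{B_1}(t)<\dots<x_{B_k}(t)$. This holds at time 1, because an agent advancing in the first step enters an initially empty column. Suppose it holds at time $t\ge1$. Then only $B_{i-1}$ can block $B_i$, so no outer blue agent is blocked.

For the order to fail at time $t+1$, some $B_i$ must advance into the column of a stationary $B_{i-1}$. The two are then in different rows, so $B_{i-1}$ is outer and hence unblocked. It is also away from home, because $B_i$ is. So $B_{i-1}$ advances, a contradiction.

Now compare the two rules at a time $t\ge1$. If $B_i$ is away from home, it has at least $i$ columns and only $i-1$ blue agents to its left, so both rules move it unless it is blocked. If $B_i$ is at home, then so are $B_1,\dots,B_{i-1}$, and the rule of [1] does not move it either:

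- If $i=1$, it is at the wall.
- If $B_{i-1}$ is inner, then $B_{i-1}$ blocks $B_i$.
- If $B_{i-1}$ is outer, all red agents start and stay to the right of column $b_{i-1}\ge i-1$. So each column left of $B_i$ contains a blue agent and no red one.

In a normal configuration the third case does not arise. The test for being at home is then redundant, and Algorithm 1 is also [1, Algorithm 5.1].
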